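\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{A queueing network with on-demand servers:\\ a distribution-free stability threshold for anti-windup feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of stations whose servers (agents) are invited on demand, respond after random times, and may rejoin a queue after serving a customer. Invitations cannot be withdrawn. Response times have arbitrary distributions with finite means, service times are arbitrary, and returning agents cover at most a fraction $\alpha<1$ of the demand at each station. Each station runs the queue-length-based feedback scheme with gain $\gamma$, modified by an anti-windup term.

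We show that, for small integral gain, the distribution-free stability threshold is $\gamma=2-\alpha$. Suppose that $\gamma<2-\alpha$, the integral gain is below an explicit bound, and abandonment is sufficiently slow compared with agent response. Then every such network is globally stable on the fluid scale. Moreover, when the arrival rates are proportional to a large parameter $r$, the long-run queue lengths are $O(\sqrt r)$, with exponential tails. The constants depend neither on the shapes of the distributions nor on the number of stations. If $\gamma>2-\alpha$, then for every small integral gain there is a single station, with constant response and service times, that has a periodic fluid limit. The modification cannot be dropped: without it, periodic fluid limits occur already for $\gamma=1$ and any $\alpha>3/4$.
\end{abstract}

\section{Introduction}\label{intro}

Consider a service system that has no staff of its own. It invites servers, called \textit{agents}, as the need arises, and an invited agent shows up after a random \textit{response time}. An agent who has served a customer may stay for another one. If too few agents are invited, customers wait, and if too many are invited, agents wait. The goal is a simple invitation rule that keeps both queues short without knowing the demand or the details of agent behavior. The problem comes from call centers that engage remote experts \cite{patent}, and it also arises in telemedicine and taxi services.

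The \textit{queue-length-based feedback scheme} of \cite{patent} is such a rule. Let $Y$ be the agent queue minus the customer queue. The scheme moves a target for the number of pending invitations by $-\gamma\,dY-\epsilon Y\,dt$. We call $\gamma$ the \textit{gain} and $\epsilon$ the \textit{integral gain}. Pang and Stolyar \cite{PS} proved fluid and stochastic stability, under a condition on the gains, when agents never return. Nguyen and Stolyar added returning agents \cite{NS1} and abandonment \cite{NS2}. They obtained sufficient conditions for local stability of fluid limits, which hold for all large $\gamma$, and conjectured global stability for all large $\gamma$.

These results rest on two idealizations. The first is that the scheme analyzed is a ``stylized'' one, which may withdraw invitations at will. The second is that response times are exponential. The two together make the flow of accepting agents react instantly to the control, in both directions. This removes the delay between a decision and its effect, which is the main practical difficulty. The question of non-exponential response times is raised in \cite[Section 2]{PS}. The simulations in \cite[Section 7.2]{NS2} show that the inability to withdraw invitations matters when $\gamma$ is large.

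In this paper we remove both idealizations, and ask which gains are safe when only a bound $m$ on the mean response time is known. We also allow general service times and a network of stations between which agents move. Each station uses only its own observations. We make one change to the scheme: instead of being reset at zero, the target is pulled towards the actual number of pending invitations. The added term vanishes when the two are equal, as they always are in the stylized scheme. Let $\alpha<1$ bound the fraction of each station's demand that is covered by returning agents. The \textbf{main results} are as follows.
\begin{itemize}
\item Let $\gamma<2-\alpha$, let $\epsilon m$ be below an explicit bound, and let the abandonment rates be sufficiently small compared with $1/m$. Then, for every network and all distributions, the system is globally stable on the fluid scale. At any sufficiently large scale $r$, its long-run queues are $O(\sqrt r)$ (Theorem \ref{thm1}). In the worst case over distributions, this order cannot be improved by any rule that does not withdraw invitations.
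\item Let $\gamma>2-\alpha$. For every small $\epsilon$, some single station with constant response and service times has a periodic fluid limit, with queues of order $r$ (Theorem \ref{thm2}).
\item The unmodified scheme does not attain this threshold in general. It has periodic fluid limits, for every small $\epsilon$ and suitable constant response and service times, whenever $\gamma>2(1-\alpha)+\sqrt{1-\alpha}$ (Theorem \ref{thm3}).
\end{itemize}
Thus the large gains favored by the exponential theory cannot be recommended without knowledge of the response time distribution.

The model is related to inventory systems with random lead times. The closest work there is that of Stolyar and Wang \cite{SW}. Their orders are irrevocable, and their target for the stock in transit is a constant, computed from the demand rate, minus $\gamma Y$. For exponential lead times and no returns they prove a Gaussian limit on the scale $\sqrt r$; other lead times are simulated. The case $\gamma=1$ is the classical base-stock policy, for which the order $\sqrt r$ holds with any lead time distribution. Discrete-time ordering rules with crossing orders are studied in \cite{DMWW,TW}, and stability with nonnegative orders and a fixed delay in \cite{WDW}. The number $2$, which is our threshold for $\alpha=0$, is the familiar limit on the gain of linear proportional ordering rules. Our modification of the scheme is a standard anti-windup device of control engineering, known as back-calculation or automatic reset \cite{AH}.

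The proof of Theorem \ref{thm1} is a small-gain argument (cf.\ \cite{DV}), applied directly to the sample paths. It has two particular features. Surpluses and deficits of agents are estimated separately, which is what produces the constant $2-\alpha$. Irrevocability is handled by an envelope operator, of the kind used in network calculus \cite{Chang}, which keeps the estimates uniform in time and in the distributions.

\medskip
\textbf{Paper organization}. Section \ref{facts} collects facts on envelopes and exponential bounds. The model and the algorithm are defined in Section \ref{model}. The main results are stated in Section \ref{results} and proved in Sections \ref{proof1} and \ref{proof2}. Section \ref{discussion} lists the questions that remain.

\medskip
\textbf{Basic notation}. Inequalities, suprema, $|x|$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$ are understood coordinatewise. A scalar added to a vector is added to each coordinate. For a function $z$ on $\R$ we put $\nabla_a z(t)=z(t)-z(t-a)$. A \textit{kernel} $\kappa$ is a square matrix of finite nonnegative measures on $[0,\infty)$. It acts by convolution, $\kappa z(t)=\int\kappa(ds)z(t-s)$, and $1$ denotes the identity kernel. Its matrix of total masses is $\bar\kappa$. A family of kernels is \textit{tight} if $\kappa((a,\infty))\to0$ as $a\to\infty$, uniformly over the family.

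\medskip
\textbf{Abbreviations}. We write \textit{u.o.c.} for uniformly on compact sets, and \textit{i.i.d.} for independent and identically distributed.

\section{Envelopes and exponential bounds}\label{facts}

Fix a step $\ell>0$. For a nonnegative vector function $z$ on $\R$ and a vector $\sigma\ge0$, define the \textit{envelope}
\[
\env_\sigma z(t)=\sup_{k=0,1,2,\dots}\,[z(t-k\ell)-k\sigma].
\]

\begin{prop}\label{prop-env}
\emph{(a)} $\env_\sigma z\ge z$, and $\env_\sigma z$ is nondecreasing in $z$ and nonincreasing in $\sigma$.

\emph{(b)} $\env_\sigma\env_\sigma z=\env_\sigma z$, \ $\env_{\sigma+\sigma'}(z+z')\le\env_\sigma z+\env_{\sigma'}z'$, and $a\env_\sigma z=\env_{a\sigma}(az)$ for $a>0$.

\emph{(c)} If $\kappa$ is a kernel and $\bar\kappa\sigma\le\sigma'$, then $\env_{\sigma'}(\kappa z)\le\kappa\,\env_\sigma z$.
\end{prop}

\textit{Proof}. Parts (a) and (b) are immediate from the definition. For (c), note that $\kappa z(t-k\ell)-k\sigma'\le\int\kappa(ds)[z(t-s-k\ell)-k\sigma]$. $\Box$

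\medskip
For a real random variable $\xi$, let $\|\xi\|=\inf\{a>0:\EE e^{|\xi|/a}\le2\}$. This Orlicz norm satisfies Minkowski's inequality, for integrals as well as sums, and $\PP(|\xi|>x)\le2e^{-x/\|\xi\|}$. Conversely, integrating the tail shows that
\begin{equation}\label{tail}
\PP(|\xi|>x)\le b e^{-x/a}\ \text{ for all }x\ge0\quad\Longrightarrow\quad\|\xi\|\le(1+b)a.
\end{equation}

\begin{prop}\label{prop-max}
If $\|\xi_k\|\le a$ for all $k\ge0$ and $\sigma>0$, then $\|\sup_k(\xi_k-k\sigma)^+\|\le a(3+2a/\sigma)$.
\end{prop}

\textit{Proof}. By the union bound, the supremum exceeds $x$ with probability at most $2(1+a/\sigma)e^{-x/a}$. Apply (\ref{tail}). $\Box$

\medskip
The next fact is a form of the usual exponential supermartingale bound; see \cite{Freedman,Bremaud}.

\begin{prop}\label{prop-count}
Let $(N,V)$ be an almost surely finite pair of one of the following kinds.

\emph{(i)} $N=\sum_k\mathbf 1_{\mathcal A_k}$ and $V=\sum_k\PP(\mathcal A_k\mid\mathcal G_{k-1})$, where $(\mathcal G_k)$ is a filtration and $\mathcal A_k\in\mathcal G_k$.

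\emph{(ii)} $N$ is the number of points of a simple point process in a fixed interval, and $V$ is the integral of its stochastic intensity over that interval.

Then, for each $b\in(0,1]$, there is a random variable $\zeta\ge0$ with $\|\zeta\|\le3$ such that $|N-V|\le bV+\zeta/b$.
\end{prop}

\textit{Proof}. In both cases $\exp(aN-(e^a-1)V)$ is the terminal value of a nonnegative supermartingale starting from $1$, for each real $a$. Since $e^a-1-a\le a^2$ for $|a|\le1$, we get $\EE\exp(\pm b(N-V)-b^2V)\le1$. Hence $\zeta=(b|N-V|-b^2V)^+$ satisfies $\PP(\zeta>x)\le2e^{-x}$. Apply (\ref{tail}). $\Box$

\section{Model and algorithm}\label{model}

\subsection{Model}

There are $n$ stations. Customers arrive at station $i$ as a Poisson process of rate $\Lambda_i>0$. Each station has a customer queue and an agent queue. Whenever both are nonempty, their first members are matched and start a service. We denote by $Y_i(t)$ the agent queue length minus the customer queue length, so that $Q=Y^-$ is the vector of customer queues.

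A station can invite agents from an unlimited pool. An agent invited by station $i$ is \textit{pending} for a response time, and then joins the agent queue of that station. The response time has distribution $F_i$ on $(0,\infty)$, with mean $m_i\le m<\infty$. An invitation cannot be withdrawn. The number of pending agents is $X_i(t)$.

An agent who starts a service at station $j$ joins the agent queue of station $i$, after a time in $ds$, with probability $G_{ij}(ds)$. This time includes the service and any travel. The $G_{ij}$ are arbitrary measures on $(0,\infty)$, with total masses $\pi_{ij}$ such that $\sum_i\pi_{ij}\le1$. With the remaining probability the agent leaves. We assume that, for some $\alpha\in[0,1)$,
\begin{equation}\label{alpha}
\sum_j\pi_{ij}\Lambda_j\le\alpha\Lambda_i,\qquad i=1,\dots,n.
\end{equation}

A waiting customer or agent abandons the system when a patience time expires. Patience distributions may depend on the station. Their hazard rates are at most $\delta\ge0$ for customers and at most $\theta\ge0$ for agents, including those who are waiting initially. Arrival processes, response times, service outcomes and patience times are independent.

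The model of \cite{NS2} is the case $n=1$ with exponential response, service and patience times. There $\alpha=\pi_{11}$ is the probability that an agent returns.

\subsection{Algorithm}

The parameters are $\gamma>0$ and $\epsilon>0$, and we put $\eta=\epsilon/\gamma$. Each station keeps a moving average $W_i\ge0$ of its number of pending agents, and a target $T_i$:
\begin{equation}\label{scheme}
W'(t)=\eta\,(X(t)-W(t)),\qquad T(t)=W(t)-\gamma Y(t).
\end{equation}
At each time $t$, after all other events at that time, station $i$ issues the smallest number of invitations that makes $X_i(t)>T_i(t)$. Thus $X_i\ge T_i$ always, and $X_i\le T_i+1$ at invitation times. We call this the \textit{modified scheme}. By (\ref{scheme}),
\begin{equation}\label{dT}
dT=-\gamma\,dY-\epsilon Y\,dt+\eta\,(X-T)\,dt.
\end{equation}

The \textit{unmodified scheme} is the ``actual scheme'' of \cite{NS2}. It omits the last term in (\ref{dT}), updates the target only when $Y$ changes, and resets a negative target to zero. It invites agents whenever $X<T$.

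The process does not explode. Indeed, $Q$ grows only through arrivals, $X$ can increase only up to $W+\gamma Q+1$, and $W'\le\eta X$. So $X$ is bounded on bounded intervals, by Gronwall's inequality. Response times at a station are positive and i.i.d., so only finitely many invitations are issued in finite time. For the unmodified scheme the same holds in the setting in which we use it, where response times are constant.

\section{Main results}\label{results}

We consider a family of systems with $\Lambda=r\lambda$. The scale $r$ ranges over a subset of $[1,\infty)$, and all other parameters are fixed. We normalize $\lambda$ so that $\min_i\lambda_im=1$. Thus $r$ is the mean number of arrivals at the least loaded station in time $m$. Put
\[
\nu_i=\lambda_i-\sum_j\pi_{ij}\lambda_j\ \ge\ (1-\alpha)\lambda_i .
\]
Station $i$ needs new agents at rate $r\nu_i$. By Little's law, its desired operating point is therefore $X_i=r\nu_im_i$, $Y_i=0$.

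An initial state is deterministic. It consists of vectors $Y^0$ and $W^0\ge0$, and of finitely many pending or busy agents. Each of these agents joins a given agent queue after a given positive residual time. (Busy agents who will leave play no role.) A family of initial states is \textit{admissible} if
\begin{itemize}
\item $|Y^0|$, $W^0$ and the number of these agents are $O(r)$, and
\item the number of these agents with residual time greater than $t$, divided by $r$, tends to $0$ as $t\to\infty$, uniformly in $r$.
\end{itemize}
The system is \textit{globally stable} (on the fluid scale) if, for every admissible family, every station $i$ and every $a>0$,
\[
\lim_{t\to\infty}\ \limsup_{r\to\infty}\ \PP(|Y_i^r(t)|>ar)=0.
\]

\begin{thm}[Stability below the threshold]\label{thm1}
Let $\alpha\in[0,1)$, and suppose that
\begin{equation}\label{cond}
0<\gamma<2-\alpha,\qquad 0<\eta m<\frac{\min\{2-\alpha-\gamma,\ (1-\alpha)\gamma\}}{2-\alpha}.
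\end{equation}
There are constants $c>0$ and $C<\infty$, depending only on $(\alpha,\gamma,\eta m)$, with the following property. Consider any network of Section \ref{model} with $\delta m\le c$ and $\theta m\le c$, under the modified scheme, and any admissible family of initial states. Then there is a bounded function $d$, independent of $r$, with $d(t)\to0$ as $t\to\infty$, such that
\begin{equation}\label{main}
\PP\Big(|Y^r_i(t)|+|X_i^r(t)-r\nu_im_i|>r\,d(t)+x\,\lambda_im\sqrt r\Big)\le2e^{-x/C}
\end{equation}
for all $r\ge c^{-2}$, all $t\ge0$, all $x\ge0$ and all stations $i$.
\end{thm}

The function $d$ describes the transient. Unlike $c$ and $C$, it depends on the network, the distributions and the initial states. Letting $r\to\infty$ first in (\ref{main}) gives the first corollary below. Fixing $r$, for which any single initial state is admissible, gives the second.

\begin{cor}
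Under the conditions of Theorem \ref{thm1}, the system is globally stable.
\end{cor}

\begin{cor}\label{cor2}
Under the conditions of Theorem \ref{thm1}, for each $r\ge c^{-2}$ and each initial state,
\[
\limsup_{t\to\infty}\EE|Y_i^r(t)|\le2C\lambda_im\sqrt r .
\]
For a single station the bound is $2C\sqrt{\Lambda m}$.
\end{cor}

For example, (\ref{cond}) holds for $\gamma=1$ and $\epsilon m<(1-\alpha)/(2-\alpha)$. This choice needs only upper bounds on $\alpha$ and on the mean response times.

\begin{rem}
The order in Corollary \ref{cor2} is the best possible distribution-free one, by a standard argument of inventory theory. Take one station without abandonment, with response times equal to $m$ and service times at least $m$. Under any nonanticipating rule that does not withdraw invitations, the number of agents who join the queue by time $t\ge m$ is independent of the number $N$ of customers arriving in $(t-m,t]$, jointly with the earlier arrivals. Therefore $\EE|Y(t)|\ge\min_x\EE|N-x|\sim\sqrt{2\Lambda m/\pi}$ as $\Lambda\to\infty$.
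\end{rem}

A \textit{constant-time station} is a system with $n=1$, $\pi_{11}=\alpha$ and $\delta=\theta=0$, in which all response times equal $m$ and all service times equal some $p>0$. We say that it \textit{oscillates} if, for some admissible family of initial states, $Y^r/r$ converges u.o.c.\ in probability to a nonconstant continuous periodic function $y$. Such a system is not globally stable.

\begin{thm}[Oscillation above the threshold]\label{thm2}
Let $\alpha\in[0,1)$ and $\gamma>2-\alpha$. For every sufficiently small $\epsilon m>0$, there is a constant-time station that oscillates under the modified scheme. Its limit satisfies $\min_t y(t)\to-(1-1/\gamma)$ as $\epsilon m\to0$.
\end{thm}

\begin{thm}[The unmodified scheme]\label{thm3}
Let $\alpha\in[0,1)$ and $\gamma>2(1-\alpha)+\sqrt{1-\alpha}$. For every sufficiently small $\epsilon m>0$, there is a constant-time station that oscillates under the unmodified scheme.
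\end{thm}

The ranges of $\gamma$ in Theorems \ref{thm1} and \ref{thm3} overlap when $\alpha>(\sqrt5-1)/2$. Both contain $\gamma=1$ when $\alpha>3/4$. So Theorem \ref{thm1} is false for the unmodified scheme.

\begin{rem}
Here is an informal explanation of the threshold; it is not used in the proofs. Take a constant response time and very short services, and ignore noise, the integral term and irrevocability. In one response time, the feedback multiplies a surplus of agents by $1-\gamma$. Each missing agent leaves $1/(1-\alpha)$ customers waiting, so a deficit is multiplied by $1-\gamma/(1-\alpha)$. For $\gamma>1$, surpluses and deficits alternate, and the product of the two factors is less than $1$ exactly when $\gamma<2-\alpha$. The deficit regime alone is unstable as soon as $\gamma>2(1-\alpha)$. One should therefore not expect to reach the threshold with a common Lyapunov function for the two regimes, which is the tool of \cite{NS1,NS2}.
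\end{rem}

\section{Proof of Theorem \ref{thm1}}\label{proof1}

We take $m$ as the unit of time. Then $m_i\le1$, $\lambda_i\ge1$ and $\eta<1$. We drop the superscript $r$ and use envelopes with step $\ell=r^{-1/2}$. We assume that $\delta,\theta,\ell\le c$, where $c\le(1-\alpha)/8$ will be chosen at the end. The letter $C$ denotes constants that depend only on $(\alpha,\gamma,\eta)$, and in particular not on $c$.

The \textit{size} of an $n\times n$ kernel $\kappa$ is the least $a$ such that $\bar\kappa\lambda\le a\lambda$. Size is subadditive and submultiplicative. We use the kernels
\[
f=\mathrm{diag}(F_i),\qquad g=(G_{ij}),\qquad h(ds)=\mathrm{diag}(\eta e^{-\eta s}ds),\qquad \phi(ds)=\mathrm{diag}\big(F_i((s,\infty))\,ds\big).
\]
The sizes of $f$, $h$ and $\phi$ are at most $1$. By (\ref{alpha}), the size of $g$ is at most $\alpha$. Taking Laplace transforms shows that
\begin{equation}\label{hf}
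h(1-f)=\eta\phi-\eta h\phi .
\end{equation}

\subsection{Process equations}

All processes are set to $0$ for $t<0$. We count the following events in $[0,t]$, station by station:
\begin{itemize}
\item customer arrivals $E$, customer abandonments $D$ and agent abandonments $B$;
\item invitations $I$, and acceptances $A$ of these invitations;
\item service starts $M$, and returns $R$ from these services, counted at the destination.
\end{itemize}
For $t\ge0$, let $X^0(t)$ count the initially pending agents who are still pending. Let $S(t)$ be $Y^0$ plus the number of initially pending or busy agents whose residual times have expired. Put $Q^0(t)=(Y^0)^-$, $W^0(t)=W^0e^{-\eta t}$ and $x_i^*(t)=r\nu_im_i$. These functions are also $0$ for $t<0$. On all of $\R$ we have
\begin{equation}\label{balance}
\begin{aligned}
X&=X^0+I-A, &\qquad Y&=S+A+R-E+D-B,\\
W&=W^0+hX, & M&=Q^0+E-D-Q.
\end{aligned}
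\end{equation}
Put $\tilde A=A-fI$, $\tilde R=R-gM$ and $\bar E(t)=r\lambda t^+$. Substituting for $R$ and $M$ gives
\begin{equation}\label{YGamma}
Y=A-\Gamma-gQ,\qquad \Gamma=\bar\Gamma+\Xi+B+gD-D,
\end{equation}
where
\[
\bar\Gamma=(1-g)\bar E,\qquad \Xi=(1-g)(E-\bar E)-\tilde R-S-gQ^0 .
\]
The process $\Gamma$ is the cumulative demand for new agents, apart from the effect of the customer queues. For $t>0$, the derivative of $\bar\Gamma$ is $r(\lambda-g([0,t])\lambda)$ almost everywhere. It lies between $r\nu$ and $r\lambda$, and tends to $r\nu$. Our main variable is the centered surplus of invitations,
\[
J=I-\Gamma-x^* .
\]

We use two generic symbols, whose meaning may change from line to line.
\begin{itemize}
\item $d$ is a bounded nonincreasing function on $\R$ that does not depend on $r$ and tends to $0$ at $+\infty$.
\item $\xi$ is a nonnegative measurable random vector function with $\|\xi_i\|\le C\sqrt r\lambda_i$, uniformly in its arguments.
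\end{itemize}
By admissibility, each of the functions $z=S,\ X^0,\ W^0,\ gQ^0,\ x^*$ satisfies
\begin{equation}\label{init}
|z(t)-z(\infty)|\le r\,d(t),\qquad t\in\R.
\end{equation}

A process $z$ (more precisely, a family indexed by $r$) is \textit{negligible} if
\begin{equation}\label{negl}
|z|\le\kappa(|J|+|Y|)+\xi+rd\qquad\text{on }\R,
\end{equation}
where the kernels $\kappa$ are deterministic, are tight in $r$, and have size at most $Cc$. We write $z\approx z'$ if $z-z'$ is negligible, and $\NN$ for a generic nonnegative negligible process.

Finite sums of negligible processes are negligible. So is the image of a negligible process under a tight family of deterministic kernels of size at most $C$, for example under the shift by $\ell$. Here Minkowski's inequality takes care of $\xi$, and tightness takes care of $d$. The constant $\sqrt r\lambda$ is negligible, and hence so are $1$ and $\ell x^*$.

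\subsection{Linearization}

\begin{lem}\label{lem-incr}
For all $t\in\R$ and $a\ge0$,
\begin{gather}
\nabla_aE(t)\le2ar\lambda+\xi(a,t),\label{incE}\\
\nabla_aD(t)\le2\delta\int_{t-a}^tQ+\xi(a,t),\qquad \nabla_aB(t)\le2\theta\int_{t-a}^tY^++\xi(a,t),\label{incD}\\
|\nabla_a\Xi(t)|\le4a\sqrt r\lambda+\ell\,gQ(t-a)+\xi(a,t)+r\,d(t-a).\label{incXi}
\end{gather}
\end{lem}

\textit{Proof}. Proposition \ref{prop-count}(ii) with $b=\ell$ gives
\begin{equation}\label{poisson}
|\nabla_a(E-\bar E)(t)|\le a\sqrt r\lambda+\xi(a,t),
\end{equation}
because $1/\ell\le\sqrt r\lambda_i$. This implies (\ref{incE}). The intensities of $D_i$ and $B_i$ are at most $\delta Q_i$ and $\theta Y_i^+$. So the same proposition with $b=1$ gives (\ref{incD}).

Number the services in the whole network in the order in which they start. Generate the outcome of the $k$th service from the $k$th term of an i.i.d.\ uniform sequence. Let $\mathcal G_k$ be generated by the first $k$ terms and by all the other primitive random variables. The station and the starting time of the $k$th service are $\mathcal G_{k-1}$-measurable. Let $\mathcal A_k$ be the event that its agent returns to station $i$ during $(t-a,t]$. In Proposition \ref{prop-count}(i) we then have $N=\nabla_aR_i(t)$ and $V=(g\nabla_aM)_i(t)$. Hence
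\[
|\nabla_a\tilde R(t)|\le\ell\,g\nabla_aM(t)+\xi(a,t).
\]
By (\ref{balance}), $\nabla_aM(t)\le\nabla_aQ^0(t)+\nabla_aE(t)+Q(t-a)$. With (\ref{incE}) and (\ref{init}), this yields
\[
|\nabla_a\tilde R(t)|\le2a\sqrt r\lambda+\ell\,gQ(t-a)+\xi(a,t)+r\,d(t-a).
\]
The remaining terms of $\Xi$ are bounded by (\ref{poisson}) and (\ref{init}). $\Box$

\begin{lem}\label{lem-lin}
The process $\tilde A$ is negligible, and
\begin{equation}\label{lin}
Y\approx fJ-gQ,\qquad X\approx x^*+(1-f)J,\qquad W\approx x^*+h(1-f)J.
\end{equation}
Consequently,
\begin{equation}\label{u}
X-T\approx J-u,\qquad\text{where}\quad u=(1-\gamma)fJ+\gamma gQ+\eta\phi J-\eta h\phi J.
\end{equation}
The processes $\ell W$, $\delta(W-x^*)$ and $t\mapsto\int_{t-\ell}^tX$ are also negligible.
\end{lem}

\textit{Proof}. For any $z$ we have $((1-f)z)_i(t)=\int F_i(da)\nabla_az_i(t)$. The function $\nabla_a\bar\Gamma(t)/r$ does not depend on $r$, lies in $[0,a\lambda]$, and tends to $a\nu$ as $t\to\infty$. By dominated convergence, $|(1-f)\bar\Gamma-x^*|\le rd$. Integrating (\ref{incD}) and (\ref{incXi}) in the same way gives
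\begin{gather*}
|(1-f)\Xi|\le4\sqrt r\lambda+\ell fgQ+\xi+rd,\\
|(1-f)(B+gD-D)|\le2\theta\phi Y^++2\delta\phi(1+g)Q+\xi .
\end{gather*}
Thus $(1-f)\Gamma\approx x^*$. By (\ref{init}), $(1-f)x^*$, $(1-h)x^*$, $X^0$ and $W^0$ are negligible. In particular,
\begin{equation}\label{pipeline}
(1-f)I\approx x^*+(1-f)J.
\end{equation}

Let $\mathcal G_k$ now be generated by the first $k$ response times at station $i$, and by all primitive variables other than the response times at that station. The time of its $k$th invitation is $\mathcal G_{k-1}$-measurable. Let $\mathcal A_k$ be the event that this invitation is pending at time $t$. In Proposition \ref{prop-count}(i) we then have $N=(I-A)_i(t)$ and $V=((1-f)I)_i(t)$. Hence $|\tilde A|\le\ell(1-f)I+\xi$. This is negligible by (\ref{pipeline}), since $\ell\le c$.

By (\ref{YGamma}) and (\ref{balance}),
\[
Y=fJ-gQ-[(1-f)\Gamma-x^*]-(1-f)x^*+\tilde A,\qquad X=X^0+(1-f)I-\tilde A .
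\]
Together with $W=W^0+hX$, this proves (\ref{lin}). Relation (\ref{u}) follows from $X-T=X-W+\gamma Y$ and (\ref{hf}). The last claim follows from (\ref{lin}), since $\ell,\delta\le c$. $\Box$

\subsection{The effect of irrevocability}

Since $X\ge T$, relation (\ref{u}) gives the lower bound
\begin{equation}\label{lower}
J^-\le u^-+\NN.
\end{equation}
An upper bound is harder, because $X$ may stay above its target for a long time. Put $U=I-(X-T)$. Then $U\le I$ always, and $I_i\le U_i+1$ at the invitation times of station $i$.

\begin{lem}\label{lem-cell}
There is a negligible process $H\ge0$ such that $I_i(t)\le U_i(t-\ell)+H_i(t)$ whenever station $i$ issues an invitation in $(t-\ell,t]$.
\end{lem}

\textit{Proof}. By (\ref{balance}),
\[
U=(1-\gamma)A+\gamma(E+B-R-D)+hX+W^0-X^0-\gamma S,
\]
and $(hX)'\le\eta X$. By (\ref{init}), for all $\tau\in(t-\ell,t]$ we therefore have $U(\tau)+1\le U(t-\ell)+H(t)$, where
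\[
H(t)=1+(1-\gamma)^+\nabla_\ell A(t)+\gamma\nabla_\ell(E+B)(t)+\eta\int_{t-\ell}^tX+r\,d(t).
\]
Taking for $\tau$ the last invitation time in $(t-\ell,t]$ proves the stated inequality.

It remains to show that $H$ is negligible. Since $U\le I$, the inequality just proved implies $\nabla_\ell I\le H$ at all times. So $\nabla_\ell A=f\nabla_\ell I+\nabla_\ell\tilde A\le fH+\NN$. The other terms of $H$ are negligible by Lemmas \ref{lem-incr} and \ref{lem-lin}. Thus $H\le(1-\gamma)^+fH+\NN$. The process $H$ is bounded on each half-line $(-\infty,t]$, so iteration gives $H\le\sum_{k\ge0}((1-\gamma)^+f)^k\NN$. The kernel here does not depend on $r$ and has size at most $C$. $\Box$

\begin{lem}\label{lem-upper}
Let $\sigma=(1-\alpha)\sqrt r\lambda/10$. Then $J^+\le\env_\sigma u^++\env_\sigma\NN$.
\end{lem}

\textit{Proof}. The claim is trivial for $t<0$. Fix $t\ge0$ and a station; all formulas below refer to its coordinate. Let $\tau$ be its last invitation time in $[0,t]$, or $\tau=0$ if there is none. Choose the integer $k\ge0$ for which $s=t-k\ell$ satisfies $s-\ell<\tau\le s$, and put $a=(k+1)\ell$. Then $s\ge0$, there are no invitations in $(s,t]$, and
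\[
I(t)=I(s)\le U(t-a)+H(s).
\]
This is Lemma \ref{lem-cell} if there has been an invitation. Otherwise $I(t)=0=U(t-a)$.

By (\ref{u}), $U-\Gamma-x^*=J-(X-T)\approx u$. Since $x^*$ is nondecreasing, we obtain
\begin{equation}\label{step1}
J(t)\le u(t-a)+\NN(t-a)+H(s)-\nabla_a\Gamma(t).
\end{equation}
The processes $B$ and $gD$ are nondecreasing, so $\nabla_a\Gamma\ge\nabla_a\bar\Gamma-|\nabla_a\Xi|-\nabla_aD$. Here $\nabla_a\bar\Gamma(t)\ge k\ell r\nu\ge10k\sigma$. Also $4a\sqrt r\lambda\le5(k+1)\sigma$, because $\ell\le(1-\alpha)/8$. We substitute (\ref{incD}) and (\ref{incXi}) into (\ref{step1}), and absorb $10\sigma$ and $2\delta\int_{s-\ell}^sQ$ into $\NN(s)$. The result is
\begin{equation}\label{step2}
J(t)\le u^+(t-a)+\NN(t-a)+\NN(s)+\xi(a,t)+2\delta\int_s^tQ-5(k+1)\sigma .
\end{equation}

We next bound the integral, over an interval that may be long. On $[s,t]$ the process $X$ is nonincreasing. So is $v\mapsto e^{\eta v}(X(v)-W(v))$, whose differential is $e^{\eta v}dX(v)$. Hence there is $t'\in[s,t]$ such that $X>W$ on $[s,t')$ and $X\le W$ on $(t',t]$. The inequality $X\ge T$ implies $\gamma Q\le(X-W)^+$. Therefore
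\[
\gamma\int_s^tQ\le\int_s^{t'}(X-W)=\frac{W(t')-W(s)}{\eta}.
\]
Let $s'$ be the first of the points $s,s+\ell,\dots,t$ that is at least $t'$. Since $W'\ge-\eta W$, we have $W(t')\le e^{\eta\ell}W(s')\le(1+2\ell)W(s')$. By the last claim of Lemma \ref{lem-lin},
\[
2\delta\int_s^tQ\le\frac{2\delta}{\gamma\eta}\Big(|W-x^*|(s)+|W-x^*|(s')+2\ell W(s')\Big)\le\NN(s)+\NN(s').
\]

The right side of (\ref{step2}) now has five nonnegative terms: $u^+(t-a)$, $\NN(t-a)$, $\NN(s)$, $\NN(s')$ and $\xi(a,t)$. The processes $\NN$ and $\xi$ here do not depend on the choice of $t$ or $k$. Subtract $(k+1)\sigma$ from each term. Each of $t-a$, $s$, $s'$ has the form $t-j\ell$ with $0\le j\le k+1$. Thus
\[
J(t)\le\env_\sigma u^+(t)+3\env_\sigma\NN(t)+\sup_{j\ge1}\,[\xi(j\ell,t)-j\sigma]^+ .
\]
The last term is negligible by Proposition \ref{prop-max}. The right side is nonnegative, and $4\env_\sigma\NN\le\env_\sigma(4\NN)$. This proves the lemma. $\Box$

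\subsection{Conclusion of the proof of Theorem \ref{thm1}}

Let $Z=(J^+,J^-,Y^-,Y^+)$, a process with values in $\R_+^{4n}$. Put $\gamma_+=(\gamma-1)^+$ and $\gamma_-=(1-\gamma)^+$, and define the block kernel
\[
K=\begin{pmatrix}
\gamma_-f+\eta\phi & \gamma_+f+\eta h\phi & \gamma g & 0\\
\gamma_+f+\eta h\phi & \gamma_-f+\eta\phi & 0&0\\
0&f&g&0\\
f&0&0&0
\end{pmatrix}.
\]
By (\ref{u}), the first two blocks of $KZ$ dominate $u^+$ and $u^-$. By (\ref{lin}), the last two dominate $Y^-$ and $Y^+$ up to negligible terms. In the second and fourth rows we have used $gQ\ge0$. Together with (\ref{lower}), Lemma \ref{lem-upper} and (\ref{negl}), this gives
\begin{equation}\label{Z}
Z\le\env_\sigma(KZ)+\env_\sigma(K'Z+\xi+rd).
\end{equation}
Here $\sigma$ and $\xi$ are repeated in each block. The kernels $K'$ are tight in $r$, and their blocks have size at most $Cc$.

Let $\omega=\min\{2-\alpha-\gamma,(1-\alpha)\gamma\}$. The minimum is given by the first entry if $\gamma\ge1$, and by the second if $\gamma\le1$. In both cases,
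\[
\gamma_-+(1-\alpha)\gamma_++\gamma\alpha=1-\omega,\qquad \gamma_++(1-\alpha)\gamma_-=1-\alpha-\omega .
\]
For $b\in(0,1]$, let $v=\tfrac12\big(\sigma,\ (1-\alpha)\sigma,\ (1+b)\sigma,\ (1+b)\sigma\big)$. The vector $\sigma$ is proportional to $\lambda$. So the four blocks of $\bar Kv$ are at most $\sigma/2$ times
\[
1-\omega+\eta(2-\alpha)+\gamma\alpha b,\qquad 1-\alpha-\omega+\eta(2-\alpha),\qquad 1+\alpha b,\qquad 1,
\]
respectively. Condition (\ref{cond}) says that $\eta(2-\alpha)<\omega$. We can therefore fix $b>0$ and $\rho\in(0,1)$, depending only on $(\alpha,\gamma,\eta)$, such that $\bar Kv\le\rho v$. Put $v'=(1-\rho)v/3$. We now choose $c$ so small that $\bar K'v\le v'$.

Each block of $v$ is at most $\sigma$. Hence (\ref{Z}) and Proposition \ref{prop-env}(a),(b) give
\[
Z\le\env_{\rho v}(KZ)+\env_{v'}(K'Z)+\env_{v'}\xi+\env_{v'}(rd).
\]
The four slopes add up to $v$. By Proposition \ref{prop-env}(b), the right side is therefore also an upper bound for $\env_vZ$. By Proposition \ref{prop-env}(c),
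\[
\env_vZ\le(K+K')\,\env_vZ+\env_{v'}\xi+\env_{v'}(rd).
\]
This inequality is linear in $\env_vZ$. The process $\env_vZ$ is bounded on each half-line $(-\infty,t]$, and $(\bar K+\bar K')v\le\frac{1+2\rho}3v$. Iteration gives
\begin{equation}\label{final}
Z\le L\,\env_{v'}\xi+L\,\env_{v'}(rd),\qquad L=\sum_{j\ge0}(K+K')^j .
\end{equation}
The series converges geometrically, uniformly in $r$. So the kernels $L$ are tight in $r$, and their blocks have size at most $C$.

Each block of $v'$ is at least $\sqrt r\lambda/C$. By Proposition \ref{prop-max} and Minkowski's inequality, each block of $L\env_{v'}\xi$ is again of the form $\xi$. Further, $k\sqrt r=r\,k\ell$ and $\lambda_i\ge1$, so
\[
\env_{v'}(rd)(t)\le r\sup_{a\ge0}\,[d(t-a)-a/C].
\]
This supremum is again a function of the form $d$. By tightness, so is a bound on its image under $L$.

Thus (\ref{final}) yields $|J|+|Y|\le\xi+rd$. By (\ref{negl}), every negligible process has a bound of the same form. By (\ref{lin}), so does $|Y|+|X-x^*|$. Finally, $\|\xi_i(t)\|\le C\sqrt r\lambda_i$ implies (\ref{main}). $\Box$

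\section{Proofs of Theorems \ref{thm2} and \ref{thm3}}\label{proof2}

Consider a constant-time station, with response time $m$ and service time $p$. Here $\nu=(1-\alpha)\lambda$. In this section $b=1/(1-\alpha)$, and $\chi(z)=z^+-bz^-$. Thus $y=\chi(z)$ is equivalent to $z=y+\alpha y^-$.

A \textit{cycle} is a collection of continuous functions $(\iota,x,y,z,w)$ on $\R$ with the following properties.
\begin{itemize}
\item[(C1)] The function $\iota$ (cumulative invitations) is nondecreasing, and $\iota(t+p)=\iota(t)+\nu p$.
\item[(C2)] $x(t)=\iota(t)-\iota(t-m)$, \ $z(t)=\iota(t-m)-\nu t+\mathrm{const}$, and $y=\chi(z)$.
\item[(C3)] The function $w$ is $p$-periodic. For the modified scheme, $w'=\eta(x-w)$ and $w\ge0$. For the unmodified scheme, $w'=-\epsilon y$ and $w-\gamma y>0$.
\item[(C4)] The excess $e=x-w+\gamma y$ is nonnegative, and $\iota$ increases only where $e=0$.
\end{itemize}
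The functions $x$, $y$ and $z$ of a cycle are $p$-periodic.

\begin{lem}\label{lem-cycle}
For any cycle, there is an admissible family of initial states such that $Y^r/r\to y$ u.o.c.\ in probability under the corresponding scheme.
\end{lem}

\textit{Proof}. Let $\mu(t)=\lambda t-y^-(t)$. This function is nondecreasing, because $z$ decreases at rate at most $\nu$ and $b\nu=\lambda$. Since $y$ is $p$-periodic, (C2) can be written as
\begin{equation}\label{fluidbalance}
y(t)=y(0)+[\iota(t-m)-\iota(-m)]+\alpha[\mu(t-p)-\mu(-p)]-\lambda t .
\end{equation}
Take $Y^0=\lfloor ry(0)\rfloor$ and $W^0=rw(0)$, with initial target $W^0-\gamma Y^0$. Let $\lfloor r[\iota(t-m)-\iota(-m)]\rfloor$ initially pending agents accept by time $t\le m$. Let $\lfloor r\alpha[\mu(t-p)-\mu(-p)]\rfloor$ initially busy agents return by time $t\le p$. There are no other initial agents. This family is admissible.

Fix $0<\Delta<\min\{m,p\}$. We show by induction on $k\ge1$ that
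\[
r^{-1}(Y,M,I,W)\to(y,\ \mu-\mu(0),\ \iota-\iota(0),\ w)
\]
uniformly on $[0,k\Delta]$, in probability. We have $A(t)=I(t-m)$, and $R(t)$ is the sum of the first $M(t-p)$ terms of an i.i.d.\ Bernoulli$(\alpha)$ sequence. On $[0,k\Delta]$ these processes vanish if $k=1$. If $k>1$, their limits are given by the induction hypothesis and the law of large numbers. By (\ref{balance}) and (\ref{fluidbalance}), $Y/r$ and $M/r$ therefore converge as claimed.

Under both schemes, with $W=T+\gamma Y$, we have up to an error of at most $1$
\begin{equation}\label{sup}
I(t)=\sup_{0\le s\le t}\,[A(s)-X^0(s)+W(s)-\gamma Y(s)]^+ .
\end{equation}
By (C4), $\iota-\iota(0)$ satisfies the limiting form of (\ref{sup}).

Under the modified scheme, $W(t)=W(0)+\eta\int_0^t(X^0+I-A-W)$. The supremum in (\ref{sup}) is Lipschitz in the uniform norm. So Gronwall's inequality gives the convergence of $W/r$ and $I/r$.

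Under the unmodified scheme, $W(t)=W^0-\epsilon\int_0^tY+o(r)$ uniformly, as long as the target has not been reset. This holds because the gaps between changes of $Y$ are uniformly $o(1)$, while $Y$ and its total variation are $O(r)$. Since $w-\gamma y>0$, with probability tending to $1$ there is no reset. Thus $W/r\to w$, and (\ref{sup}) gives the convergence of $I/r$. $\Box$

\medskip
Changing the units of time and of quantity maps cycles to cycles, and preserves $\alpha$, $\gamma$ and $\epsilon m$. So we may construct cycles with $\nu=1$ and any convenient $m$. Below, the constants in $O(\cdot)$ depend only on $\alpha$ and $\gamma$.

\subsection{Proof of Theorem \ref{thm2}}

Let $m=\nu=1$. The assumption $\gamma>2-\alpha$ means that $b(\gamma-1)>1$. We construct a cycle in which invitations are issued during exactly one response time in each period.

Let $z_0$ be a parameter in a small neighborhood of $1/\gamma\in(0,1)$. On $[0,1]$ define
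\[
z(t)=z_0-t,\qquad y=\chi(z),\qquad w(t)=\gamma z_0-\epsilon\int_0^ty,\qquad \iota=w-\gamma y .
\]
Then $\iota(0)=0$, and $\iota'=\gamma\chi'(z)+O(\eta)>1$ for small $\eta$. Put $p=\iota(1)$. For $z_0=1/\gamma$ and $\eta=0$ we have $p=1+b(\gamma-1)>2$. So $p>2$ for all parameters under consideration.

Set $\iota=p$ on $[1,p]$, and extend $\iota$ to $\R$ by (C1). Define $x$ and $y$ on $\R$ by (C2), with $z(t)=z_0+\iota(t-1)-t$. Since $p>2$, we have $\iota=0$ on $[-1,0]$. So this agrees with the earlier definition of $z$, and $x=\iota$ on $[0,1]$. On $[0,1]$ we thus have $e=0$ and $w'=-\gamma\eta y=\eta(x-w)$. Continue $w$ to $[0,p]$ by the same equation $w'=\eta(x-w)$.

We have $\int_0^px=p$, and $w=\gamma z_0+O(\eta)$ on $[0,p]$. Hence
\[
\frac{w(p)-w(0)}\eta=\int_0^p(x-w)=p\,(1-\gamma z_0)+O(\eta).
\]
The left side is continuous in $z_0$. For each small $\eta>0$ it therefore vanishes at some $z_0=1/\gamma+O(\eta)$. Fix this $z_0$ and extend $w$ periodically. Now (C1)--(C3) hold, and $e(1)=e(p)=0$. It remains to show that $e\ge0$ on $[1,p]$.

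On $[2,p]$ we have $x=0$ and $z=z_0+p-t>0$. So $e'=-\gamma+O(\eta)<0$ there, and $e\ge e(p)=0$.

For $s\in[0,1]$ we have $x(1+s)=p-\iota(s)$ and $z(1+s)=z_0-1-s+\iota(s)$. Hence
\begin{equation}\label{eprime}
e'(1+s)=-\gamma\chi'(z(s))+\gamma\chi'(z(1+s))\,[\gamma\chi'(z(s))-1]+O(\eta).
\end{equation}
Up to errors $O(\eta)$, we have $z(s)=1/\gamma-s$ and
\[
z(1+s)=\begin{cases}(\gamma-1)(s-1/\gamma), & s\le1/\gamma,\\ (\gamma b-1)(s-1/\gamma), & s\ge1/\gamma.\end{cases}
\]
So $z(s)$ and $z(1+s)$ have opposite signs, except when $s$ is within $O(\eta)$ of $1/\gamma$. For either pair of opposite signs, the right side of (\ref{eprime}) equals
\[
\gamma\,[b(\gamma-1)-1]+O(\eta),
\]
which is positive and bounded away from zero. On the exceptional interval $e'$ is bounded. Since $e(1)=0$, it follows that $e>0$ on $(1,2]$ for small $\eta$. Thus (C4) holds, and Lemma \ref{lem-cycle} applies.

The minimum of $y$ is $y(1)=-b(1-z_0)$. Returning to the normalization $\lambda m=1$ multiplies $y$ by $\nu m=1/b$. The minimum becomes $-(1-z_0)$, which tends to $-(1-1/\gamma)$. $\Box$

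\subsection{Proof of Theorem \ref{thm3}}

Let $\nu=1$ and $q=\gamma b-1$. The assumption on $\gamma$ means that $q>1+\sqrt b$. So $\tau_0=(1+\sqrt b)/q$ lies in $(0,1)$. For $\tau$ near $\tau_0$ and $\epsilon$ near $0$, define a periodic sawtooth $z$ by
\[
z(0)=-1,\qquad z'(t)=q+\epsilon b(1+t-\tau)\ \text{ on }(0,\tau),\qquad z'(t)=-1\ \text{ on }(\tau,p),
\]
with period $p=\tau+1+z(\tau)$. Note that $z(\tau)$ is close to $\sqrt b\ge1$, so that $p-2\tau>1$. Put $y=\chi(z)$.

The integral $\int_0^py$ is a continuously differentiable function of $(\tau,\epsilon)$, because $z$ crosses zero with nonzero slope. For $\epsilon=0$ it equals
\[
\tfrac12(1+1/q)\,[(q\tau-1)^2-b],
\]
which has a simple zero at $\tau_0$. By the implicit function theorem, there is a continuous function $\tau=\tau(\epsilon)$, with $\tau(0)=\tau_0$, along which $\int_0^py=0$. We use this $\tau$ from now on.

Let $m=\tau+Np$, where $N$ is a positive integer to be chosen. Put $\iota(t)=t+z(t+m)=t+z(t+\tau)$. Then (C1) and (C2) hold, with $x(t)=m+z(t+\tau)-z(t)$. The function $\iota$ increases only on $[-\tau,0]$ modulo $p$. Define $w$ by $w'=-\epsilon y$ and $e(0)=0$. It is $p$-periodic, since $\int_0^py=0$. The function $e$ does not depend on $N$, and
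\[
e'(t)=z'(t+\tau)+[\gamma\chi'(z(t))-1]\,z'(t)+\epsilon y(t).
\]
We check (C4), for small $\epsilon$, on three intervals that make up a period.
\begin{itemize}
\item On $(-\tau,0)$ we have $z(t)=-1-t<0$. So $e'=q+\epsilon b(1+t)-q-\epsilon b(1+t)=0$. Hence $e=0$ on $[-\tau,0]$, and $e(p-\tau)=0$.
\item On $(\tau,p-\tau)$ we have $e'=-\gamma\chi'(z)+O(\epsilon)\le-\gamma/2$. Hence $e\ge0$ there, and $e(\tau)\ge\gamma/2$.
\item On $(0,\tau)$ the function $z$ crosses zero at a time $t_1=1/q+O(\epsilon)$. Before $t_1$ we have $e'=q^2-1+O(\epsilon)>0$. On $(t_1,\tau)$ the derivative $e'$ is constant up to $O(\epsilon)$, while $e(t_1)$ and $e(\tau)$ are positive and bounded away from zero. Hence $e>0$ on $(0,\tau]$.
\end{itemize}

Finally, $w-\gamma y=x-e=m+O(1)$, uniformly in $N$ and in small $\epsilon$. Fix $N$ so large that this is positive. Then (C3) holds, and we have a cycle with nonconstant $y$. The product $\epsilon m=\epsilon(\tau+Np)$ is continuous in $\epsilon$, is positive for $\epsilon>0$, and tends to $0$ with $\epsilon$. So it takes all sufficiently small positive values. Lemma \ref{lem-cycle} completes the proof. $\Box$

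\section{Discussion and further work}\label{discussion}

With an anti-windup term, queue-length feedback needs neither exponential response times nor the ability to withdraw invitations. Under (\ref{cond}), and with slow abandonment, each station of a large-scale network keeps its queues at the square-root order using only its own observations. The price of not knowing the distributions is the restriction $\gamma<2-\alpha$. For small integral gain, this constant cannot be increased.

Several questions are not settled here.
\begin{itemize}
\item We do not decide the case $\gamma=2-\alpha$, and Theorems \ref{thm2} and \ref{thm3} concern small integral gains only. We do not claim that the bound on $\eta m$ in (\ref{cond}) is the best possible.
\item The abandonment rates in Theorem \ref{thm1} must be small compared with $1/m$. It would be useful to know how the threshold changes when they are not.
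\item Theorems \ref{thm2} and \ref{thm3} exhibit periodic fluid limits. They do not describe the steady state of the stochastic system.
\item For the unmodified scheme we have only an upper bound on the distribution-free threshold. The conjectures of \cite{NS2} concern the stylized scheme with exponential times, and our results do not address them.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \textit{Annals of Probability}, 1:910--925, 1973.
\end{thebibliography}

\end{document}
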